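# WITH INDEPENDENT FEATURES, GREEDY SELECTION BY PAIRS FOR THE ℓ₀-CONSTRAINED NEWSVENDOR HAS AN APPROXIMATION GUARANTEE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The greedy heuristic of Yuan and Wang for the sparse feature-based newsvendor was recently shown to have unbounded loss ratio. The counterexample rests on two independent features that are worthless separately and together explain the demand exactly. We ask whether independent features can hide one another in larger groups, and prove that they cannot. In a sum of $m$ independent integrable random variables, deleting any summand together with a randomly chosen second one lowers the mean absolute deviation about the median, on average, by at least $(\ln 2)/m$ times the deviation of the first summand. The constant $\ln 2$ is best possible, and we find the best constant at every service level. Consequently, for independent features, a greedy rule that may add two features at once has loss ratio $O(d^2)$ at budget $d$, for every demand and every ridge parameter. For linear demand with independent noise its worst-case ratio is $\Theta(d)$, whereas that of the one-feature rule is still infinite. With blocks of up to $k\le d/3$ features and a final pruning step, the worst-case ratio is $\Theta(d/(k-1))$. No density, smoothness or second moment is assumed. Independence cannot be weakened to $(d-1)$-wise independence.

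## 1. INTRODUCTION

1.1. **The problem and the greedy rules.** Let the features $x=(x_1,\dots,x_D)$ and the demand $y$ be integrable random variables. The empirical problem of Yuan and Wang [2] is the case of the uniform distribution on $n$ samples. After rescaling the ridge parameter $\gamma>0$, we may take the back-ordering and holding costs to be $\tau$ and $1-\tau$, where $0<\tau<1$ is the service level. Put

$$\rho(r)=\tau\max\{0,r\}+(1-\tau)\max\{0,-r\},\qquad N(Y)=\min_{c\in\mathbb R}\mathbb E\,\rho(Y-c).$$

Thus $N(Y)$ is the optimal newsvendor cost of a demand $Y$. At $\tau=\frac12$ it is half the mean absolute deviation about the median. For a budget $1\le d\le D$, the selection problem is

$$\mathrm{OPT}=\min_{|S|\le d}G(S),\qquad G(S)=\min_{\operatorname{supp}\omega\subseteq S}\Big\{N(y-\omega^\top x)+\frac{\|\omega\|_2^2}{2\gamma}\Big\}.$$

A *block* at $S$ is a nonempty set $B$ of features outside $S$, and its *rate* is $(G(S)-G(S\cup B))/|B|$. We study two rules, both started at $S=\emptyset$.

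- The *$k$-greedy rule* repeatedly adds a block of largest rate among those of size at most $\min\{k,d-|S|\}$, until $|S|=d$. For $k=1$ this is the heuristic of [2].
- The *pruned $k$-greedy rule* repeatedly adds a block of largest rate among those of size at most $k$, until $|S|\ge\min\{D,d+k\}$. It returns a best $d$-element subset of $S$.

Each evaluates $G$ at most $D^{O(k)}$ times.

The paper [1] proves that the loss ratio of the 1-greedy rule is unbounded. Its demand is $y=x_1+x_2$, where the "parity pair" $x_1,x_2$ consists, under the empirical distribution, of two independent fair signs. Since $\mathbb E|x_1+x_2|=\mathbb E|x_1|$, neither feature is of any use alone, and the rule prefers a decoy. Under the squared loss, the gains of independent features add up and greedy selection is exact, so this concealment is an effect of the loss.

How far can it go? Is there an independent parity triple, all of whose pairs are worthless, and a similar example of every size? Or is it enough to look at pairs?

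1.2. **Why earlier guarantees do not apply.** The bounds of Das and Kempe [3] and of Elenberg, Khanna, Dimakis and Negahban [4] need a positive submodularity ratio. As [1] observes, that ratio is zero on the parity pair. Adding several features at once and deleting some afterwards are old heuristics; see [5]. Feldman and Izsak [6] give guarantees for block greedy rules when each element is complementary to only a few others. Independence does not imply this: in the instances of Lemma 3.1 every feature is complementary to every other.

In probabilistic terms, the question is how much the cost of a sum falls when summands are deleted. For normal summands this is answered by Eppen's risk-pooling formula [7]. For identically distributed summands, Mattner [8] compares sharply the mean absolute deviation of the whole sum with that of one summand. Variance, and entropy power by the theorem of Artstein, Ball, Barthe and Naor [9], satisfy leave-one-out inequalities. The parity pair excludes any such inequality for $N$. We know of no earlier leave-two-out inequality, and of no earlier finite loss ratio for these rules that is uniform over the marginal laws and over $\gamma$.

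1.3. **Results.** Throughout,

$$\nu=\min\{\tau,1-\tau\},\qquad \lambda=-\ln(1-\nu).$$

For equal costs, $\nu=\frac12$ and $\lambda=\ln2$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend on $\tau$ only.

Call the demand *linear* if $y=a^\top x+\varepsilon$ with $\varepsilon$ independent of $x$. This is the statistical model of [2], without its assumptions that $a$ is sparse and that $\varepsilon$ has a density. Write $S_{\rm gr}$ for the support returned by a rule. Let $\alpha_k(d)$ be the least $\alpha\le\infty$ such that $G(S_{\rm gr})\le\alpha\,\mathrm{OPT}$ for every run of the $k$-greedy rule on every instance with independent features and linear demand, whatever $D$ and $\gamma$. Define $\alpha_k^{\rm pr}(d)$ likewise for the pruned rule.

(A) If $T=\xi_1+\dots+\xi_m$ is a sum of $m\ge2$ independent integrable variables, then for every $i$

$$\frac1{m-1}\sum_{j\ne i}\big[N(T)-N(T-\xi_i-\xi_j)\big]\ \ge\ \frac{\lambda}{m}\,N(\xi_i).\tag{1}$$

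The constant $\lambda$ is best possible for every $\tau$ (Theorem 4.1).

(B) For every $d\ge2$, $\alpha_1(d)=\infty$. For $2\le k\le d/3$,

$$\frac{d-k}{(k-1)\lambda}\ \le\ \alpha_k(d)\ \le\ 4+\frac{5(d+1)}{\nu\lambda},\qquad \alpha_k^{\rm pr}(d)=\Theta\Big(\frac d{k-1}\Big)$$

(Theorems 4.4 and 4.5). The lower bounds hold on finite samples with binary features, under every tie-breaking rule.

(C) For independent features and an arbitrary demand, the $k$-greedy rule with $k\ge2$ has loss ratio at most $1+3d^2/(\nu\lambda)$ (Theorem 4.7).

Thus allowing pairs makes the ratio finite, and for linear demand no larger fixed block size improves its order. Proposition 4.8 shows that the independence hypothesis is needed.

The proof of (1) works with dual certificates. For each $j$, take an optimal certificate for the sum without $\xi_i$ and $\xi_j$. These certificates ignore different coordinates, so an isoperimetric inequality forces them to disagree. Where they disagree, their average lies strictly inside the feasible interval, and this slack can be spent on correlation with $\xi_i$.

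1.4. **What remains open.** For arbitrary demand we place the worst-case ratio of the 2-greedy rule between the orders $d$ and $d^2$, and do not determine it. Section 5 records this and two further questions.

## 2. PRELIMINARIES

2.1. **The cost and its dual.** A *certificate* is a random variable $z$ with $0\le z\le1$ and $\mathbb Ez=1-\tau$. The following facts are standard. The first is, up to an affine change of variable, the dual used in [1, 2].

**Lemma 2.1** (the newsvendor cost). *For integrable random variables:*

(i) *$N(Y)=\max_z\operatorname{Cov}(z,Y)$ over certificates, and the maximum is attained by a function of $Y$. Every $\tau$-quantile of $Y$ is an optimal $c$.*

(ii) *$N$ is subadditive and positively homogeneous, and*
$$N(Y)+N(-Y)\le\min_c\mathbb E|Y-c|\le N(Y)/\nu.$$

(iii) *If $U,V$ are independent and $0\le t\le1$, then $N(U+tV)\le N(U+V)$.*

*Proof.* (i) The variable $u=z-(1-\tau)$ has mean zero and lies in $[\tau-1,\tau]$. Hence $\operatorname{Cov}(z,Y)=\mathbb E[u(Y-c)]\le\mathbb E\rho(Y-c)$ for all $c$. If $c$ is a $\tau$-quantile, equality holds for the certificate equal to $1$ on $\{Y>c\}$, to $0$ on $\{Y<c\}$, and to a suitable constant on $\{Y=c\}$.

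(ii) Use (i), together with $\rho(r)+\rho(-r)=|r|$ and $\rho(r)\ge\nu|r|$.

(iii) Conditioning on $V$ gives the case $t=0$. The rest follows by convexity in $t$. □

2.2. **An isoperimetric inequality.** For $0\le t\le1$ put $\Phi(t)=-\hat t\ln\hat t$, where $\hat t=\max\{t,1-t\}$. This function is concave, 1-Lipschitz and symmetric about $\frac12$. It vanishes at $0$ and $1$, and $\Phi(1-\tau)=(1-\nu)\lambda$.

With $t(1-t)$ in place of $\Phi(t)$, the next lemma would follow from the Efron–Stein inequality [10]. The sharp constant in (1) requires $\Phi$. The proof follows the usual induction on coordinates, as in Bobkov [11].

**Lemma 2.2** (forced disagreement). *Let $\chi$ be a $\{0,1\}$-valued function of independent variables $\xi_1,\dots,\xi_m$. For each $j$, let $z_j$ be a $[0,1]$-valued function of the variables other than $\xi_j$. Then*

$$\sum_{j=1}^m\mathbb E|\chi-z_j|\ \ge\ \Phi(\mathbb E\chi).$$

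*Proof.* We first show that for every random variable $A\in[0,1]$ and every $c\in[0,1]$,

$$\Phi(\mathbb EA)\le\mathbb E\Phi(A)+\mathbb E|A-c|.\tag{2}$$

By symmetry assume $c\ge\frac12$. The affine function $L(t)=c-t-t\ln c$ supports $\Phi$ at $c$, so $L\ge\Phi$. The convex function $L-\Phi$ takes the values $c$, $0$ and $c-1-\ln c$ at $t=0$, $c$ and $1$. The last value is at most $1-c$, because $-\ln c\le(1-c)/c\le2(1-c)$. Convexity on $[0,c]$ and on $[c,1]$ now gives $L(t)-\Phi(t)\le|t-c|$. Since $\Phi(\mathbb EA)\le L(\mathbb EA)=\mathbb EL(A)$, (2) follows.

Now induct on $m$. For $m=0$ both sides vanish. For $m\ge1$ let $A=\mathbb E[\chi\mid\xi_m]$. The induction hypothesis, applied with $\xi_m$ fixed, gives $\sum_{j<m}\mathbb E|\chi-z_j|\ge\mathbb E\Phi(A)$. As $z_m$ is independent of $\xi_m$, Jensen's inequality gives $\mathbb E|\chi-z_m|\ge\mathbb E|A-\mathbb Ez_m|$. Add these and use (2). □

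2.3. **Marginal costs along a sequence.** The next lemma bounds the total apparent value of a sequence of features, although each is evaluated against a different residual. It uses the classical formula (see [12])

$$\mathbb E|Y|=\frac1\pi\int_{\mathbb R}\frac{1-\operatorname{Re}\varphi_Y(t)}{t^2}\,dt,\qquad\varphi_Y(t)=\mathbb Ee^{\mathrm itY}.\tag{3}$$

**Lemma 2.3** (telescoping). *Let $\eta_1,\dots,\eta_r$ be independent and integrable. For each $l$ let $W_l=U_l+\sum_{j>l}\eta_j$, where $U_l$ is integrable and independent of $(\eta_l,\dots,\eta_r)$. Then*

$$\sum_{l=1}^r\big[N(W_l+\eta_l)-N(W_l)\big]\le\frac1\nu\,N(\eta_1+\dots+\eta_r).$$

*Proof.* Put $\psi_l=|\varphi_{\eta_l}|$. Let $\zeta_l=\eta_l-\eta_l'$, where $\eta'_l$ is a copy of $\eta_l$ independent of everything else. Then $\mathbb E\zeta_l=0$ and $\varphi_{\zeta_l}=\psi_l^2$.

Let $c_l$ be optimal for $W_l$. By Lemma 2.1(iii), $N(W_l+\eta_l)\le N(W_l+\zeta_l)\le\mathbb E\rho(W_l-c_l+\zeta_l)$. Using $\rho(v)=\frac12|v|+(\tau-\frac12)v$ and (3), we get

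$$\begin{aligned}N(W_l+\eta_l)-N(W_l)&\le\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\varphi_{W_l-c_l}\,(1-\psi_l^2)\,\frac{dt}{t^2}\\&\le\frac1\pi\int_{\mathbb R}(1-\psi_l)\prod_{j>l}\psi_j\,\frac{dt}{t^2}.\end{aligned}$$

The sum over $l$ telescopes to $\frac1\pi\int(1-\prod_j\psi_j)\,t^{-2}dt$. By (3), this is at most $\mathbb E|\eta_1+\dots+\eta_r-c|$ for every $c$. Lemma 2.1(ii) finishes the proof. □

2.4. **Greedy runs.** Since $G$ is non-increasing, all rates are nonnegative. Suppose a step of either rule adds the block $B$ to $S$ at rate $\mu$. Every nonempty subset of $B$ was also eligible. So for every set $C$ we have $G(S)-G(S\cup(B\cap C))\le\mu|B\cap C|$, that is,

$$\mu\,|B\setminus C|\ \le\ G(S\cup(B\cap C))-G(S\cup B).\tag{4}$$

Call a step of the $k$-greedy rule *free* if it starts from a support of size at most $d-2$. When $k\ge2$, all singletons and pairs are eligible in a free step. Only the last step can fail to be free.

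**Lemma 2.4** (counting the missed features). *Let $|C|\le d$, and let $S'$ be the support reached by the free steps of a $k$-greedy run. There is a set $H\subseteq C\setminus S'$ with $|H|\le|S'\setminus C|$ and $G(S_{\rm gr})\le G(C\setminus H)$.*

*Proof.* If $|S'|=d$ or $C\subseteq S'$, take $H=C\setminus S'$. Otherwise $|S'|=d-1$. Choose $i\in C\setminus S'$ and take $H=C\setminus(S'\cup\{i\})$. Then $|H|\le|S'\setminus C|$, and the last step gives $G(S_{\rm gr})\le G(S'\cup\{i\})\le G(C\setminus H)$. □

## 3. THE INSTANCES

Changing the sign of a demand exchanges $\tau$ and $1-\tau$. In constructing examples we may therefore assume $\tau\ge\frac12$, so that $\lambda=-\ln\tau$.

**Lemma 3.1** (rare binary features). *Let $\tau\ge\frac12$ and $1\le k<m$, with $k=1$ or $m\ge3k$. Put $p=1-\tau^{1/(m-k)}$, so that $p\le\lambda/(m-k)$. Let $K_j$ be a sum of $j$ independent Bernoulli$(p)$ variables. Then*

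$$N(K_j)=\tau jp\quad(0\le j\le m-k),$$

$$N(K_{j+1})-N(K_j)\le\tau p^2(j-m+k)\quad(m-k\le j<m).$$

*Proof.* For $j\le m-k$ we have $\mathbb P(K_j=0)\ge\tau$, so $0$ is a $\tau$-quantile. This gives the first formula.

For $m-k\le j\le m$ we have $\mathbb P(K_j=0)\le\tau$, while

$$\mathbb P(K_j\le1)\ge\mathbb P(K_m\le1)=\tau(1-p)^{k-1}\big(1+(m-1)p\big)\ge\tau.$$

The last step uses $(1-p)^{k-1}\ge1-(k-1)p$ and $(k-1)(m-1)p\le m-k$. The latter holds because $(k-1)(m-1)\le(m-k)^2$ and $\lambda<1$.

Hence $1$ is a $\tau$-quantile in this range, and $N(K_j)=\tau(jp-1)+(1-p)^j$. The successive differences equal $\tau p\,(1-(1-p)^{j-m+k})$, which is at most $\tau p^2(j-m+k)$. □

As in [1], features of little apparent value become a trap once a decoy is added. Here the decoys must be independent of everything else, and we take them to be rare demand spikes.

**Lemma 3.2** (independent decoys). *Let $x_1,\dots,x_d$ be integrable, not necessarily independent, and put $y_0=x_1+\dots+x_d$. Let*

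$$G_0(B)=\inf_{\operatorname{supp}\omega\subseteq B}N(y_0-\omega^\top x).$$

*Suppose that $G_0(\emptyset)-G_0(B)\le\beta_0|B|$ whenever $|B|\le k$, and that $G_0(B)\ge L>0$ whenever $|B|<d$. Then one can append independent Bernoulli features, add a multiple of their sum to $y_0$, and choose $\gamma$, so that every $k$-greedy run has loss ratio above any prescribed number smaller than $L/\beta_0$.*

*The same holds for the pruned rule with $G_0(\emptyset)/((d+2k)\beta_0)$ in place of $L/\beta_0$. Both bounds are read as $\infty$ if $\beta_0=0$.*

*Proof.* Fix $\beta>\beta_0$. Let $w$ be Bernoulli$(\delta)$ with $0<\delta<1-\tau$, and put $M=\beta/(\tau\delta)$ and $\theta=1-\delta/(1-\tau)$. For $Y$ independent of $w$,

$$\theta N(Y)+\beta\ \le\ N(Y+Mw)\ \le\ N(Y)+\beta.\tag{5}$$

The upper bound follows from subadditivity and $\mathbb E\rho(Mw)=\beta$. For the lower bound, let $z$ be an optimal certificate for $Y$ that is a function of $Y$. Then $z'=w+(1-w)\theta z/(1-\delta)$ is a certificate with $\operatorname{Cov}(z',Y)=\theta N(Y)$ and $\operatorname{Cov}(z',Mw)=\beta$.

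Append $t$ independent copies $w_1,\dots,w_t$ of $w$, independent of $x$, and set $y=y_0+M\sum_lw_l$. Suppose $S$ contains exactly the original features in $B$ and omits $u$ decoys. Without the ridge term, it is optimal to give each selected decoy the coefficient $M$, by Lemma 2.1(iii). By (5), the value of $S$ without the ridge term then lies between $\theta^t(G_0(B)+\beta u)$ and $G_0(B)+\beta u$. Given $\kappa>0$, we can thus take $\delta$ small and then $\gamma$ large so that

$$|G(S)-G_0(B)-\beta u|<\kappa\qquad\text{for all }S.\tag{6}$$

Suppose that only decoys have been selected so far and that another decoy remains. That decoy has rate above $\beta-2\kappa$. Any eligible block containing an original feature has rate below $\beta-(\beta-\beta_0)/k+2\kappa$. For small $\kappa$, therefore, neither rule selects an original feature while a decoy remains. The original features alone show that $\mathrm{OPT}<t\beta+\kappa$.

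With $t=1$, the $k$-greedy rule takes the decoy, so it omits an original feature and $G(S_{\rm gr})>L-\kappa$. With $t=d+2k$, the pruned rule selects only decoys, so $G(S_{\rm gr})>G_0(\emptyset)-\kappa$. Let $\kappa\downarrow0$ and then $\beta\downarrow\beta_0$. □

## 4. RESULTS

**Theorem 4.1** (the leave-two-out inequality). *Inequality* (1) *holds for all independent integrable $\xi_1,\dots,\xi_m$, $m\ge2$, and every $i$. For $m\ge6$, the factor $\lambda/m$ cannot be replaced by any number larger than $\lambda/(m-2)$.*

*Proof.* For $j\ne i$ let $z_j$ be an optimal certificate for $T-\xi_i-\xi_j$ that is a function of that sum. By independence, $\operatorname{Cov}(z_j,T)=N(T-\xi_i-\xi_j)$. Put

$$\bar z=\frac1{m-1}\sum_{j\ne i}z_j,\qquad\sigma=\min\{\bar z,1-\bar z\},\qquad\chi=\mathbf 1\{\bar z\ge\tfrac12\}.$$

None of these depends on $\xi_i$. Since $\chi\in\{0,1\}$ and $z_j\in[0,1]$, we have pointwise

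$$\sum_{j\ne i}|\chi-z_j|=(m-1)\,|\chi-\bar z|=(m-1)\,\sigma.$$

In particular $|\mathbb E\chi-(1-\tau)|\le\mathbb E\sigma$. Apply Lemma 2.2 to the $m-1$ variables other than $\xi_i$. As $\Phi$ is 1-Lipschitz,

$$(m-1)\,\mathbb E\sigma\ \ge\ \Phi(\mathbb E\chi)\ \ge\ (1-\nu)\lambda-\mathbb E\sigma.$$

Thus $\mathbb E\sigma\ge(1-\nu)\lambda/m$.

By Lemma 2.1(i), there is a function $u$ of $\xi_i$ with $\mathbb Eu=0$, $|u|\le1-\nu$ and $\mathbb E[u\xi_i]=N(\xi_i)$. Define

$$z=\bar z+\frac{\sigma u}{1-\nu}.$$

Then $0\le z\le1$, and $\mathbb Ez=1-\tau$ because $u$ is independent of $\sigma$. So $z$ is a certificate. Independence also gives $\mathbb E[\sigma u\,(T-\xi_i)]=0$ and $\mathbb E[\sigma u\,\xi_i]=\mathbb E\sigma\cdot N(\xi_i)$. Therefore

$$N(T)\ \ge\ \operatorname{Cov}(z,T)=\frac1{m-1}\sum_{j\ne i}N(T-\xi_i-\xi_j)+\frac{\mathbb E\sigma}{1-\nu}\,N(\xi_i),$$

which proves (1).

For sharpness, Lemma 3.1 with $k=2$ gives

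$$N(K_m)-N(K_{m-2})\le\tau p^2=p\,N(K_1)\le\frac{\lambda}{m-2}\,N(K_1).\qquad\square$$

In particular, every nonconstant summand belongs to a pair whose deletion strictly lowers the cost. There is no independent parity triple, nor any larger analogue.

In the next two lemmas the features are independent and $y=a^\top x+\varepsilon$. Let $\omega^*$ be a coefficient vector with at most $d$ nonzero entries that attains $\mathrm{OPT}$. Define

$$C=\{j:|a_j|<2|\omega_j^*|\},\qquad e=\varepsilon+\sum_{j\notin C}a_jx_j,\qquad R(B)=\frac1{2\gamma}\sum_{j\in B}a_j^2.$$

Then $|C|\le d$ and $R(C)\le4\|\omega^*\|_2^2/(2\gamma)$. For $j\notin C$, the number $a_j/2$ lies between $0$ and $a_j-\omega_j^*$. Applying Lemma 2.1(iii) one coordinate at a time gives $N(e/2)\le N(y-\omega^{*\top}x)$. Hence

$$\tfrac12N(e)+\tfrac14R(C)\le\mathrm{OPT}.\tag{7}$$

**Lemma 4.2** (many mistakes force a slow step). *Suppose an initial sequence of steps of either rule selects $r\ge1$ features outside $C$. Then one of these steps has rate at most $N(e)/(\nu r)$.*

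*Proof.* List the features in order of selection, putting the members of $C$ first within each block. Let $i_1,\dots,i_r$ be those outside $C$, and let $P_l$ be the set of features listed before $i_l$. If $\mu$ is the smallest rate among the steps, summing (4) over them gives

$$r\mu\le\sum_{l=1}^r\big[G(P_l)-G(P_l\cup\{i_l\})\big].$$

Fix $l$, and let $\omega$ be optimal for $P_l\cup\{i_l\}$. Put $\eta_l=a_{i_l}x_{i_l}$ and $W_l=\varepsilon+\sum_{j\ne i_l}(a_j-\omega_j)x_j$. Setting the coordinate $i_l$ of $\omega$ to zero gives the first inequality below, and Lemma 2.1(iii) gives the second:

$$G(P_l)\le N(W_l+\eta_l)+\frac{\|\omega\|_2^2}{2\gamma},\qquad G(P_l\cup\{i_l\})\ge N(W_l)+\frac{\|\omega\|_2^2}{2\gamma}.$$

Since $\omega$ vanishes at $i_{l+1},\dots,i_r$, the variable $W_l$ has the form required by Lemma 2.3. That lemma and Lemma 2.1(iii) give $r\mu\le N(\eta_1+\dots+\eta_r)/\nu\le N(e)/\nu$. □

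**Lemma 4.3** (a slow step bounds the missed features). *Let $g\ge1$ be an integer, and suppose that every block of size at most $2g$ at $S$ has rate at most $\mu$. Let $\emptyset\ne H\subseteq C\setminus S$ and $t=\lceil|H|/g\rceil$. Then*

$$N\Big(\sum_{j\in H}a_jx_j\Big)\le\frac{\lceil d/g\rceil+1}{\lambda}\,\big(2gt\mu+2R(C)+N(e)\big).$$

*Proof.* Let $\omega$ be optimal for $S$. We may assume that each $\omega_j$ lies between $0$ and $a_j$. Indeed, projecting onto that segment does not increase the ridge term, and by Lemma 2.1(iii) it does not increase the loss.

Split $C$ into $s=\lceil|C|/g\rceil$ groups $C_1,\dots,C_s$ of size at most $g$, with $H\subseteq C_1\cup\dots\cup C_t$. The residual $T=y-\omega^\top x$ is the sum of the $s+1$ independent variables

$$\xi_0=\varepsilon+\sum_{l\notin C}(a_l-\omega_l)x_l,\qquad\xi_i=\sum_{l\in C_i}(a_l-\omega_l)x_l\quad(1\le i\le s).$$

By Lemma 2.1(iii), $N(\xi_0)\le N(e)$.

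For $B\subseteq C$, reset $\omega_l$ to $a_l$ for all $l\in B$. This deletes the corresponding terms from $T$ and raises the ridge term by at most $R(B)$. The new vector is supported on $S\cup B$, and $G(S\cup B)\ge G(S)-\mu|B|$ if $|B|\le2g$. Taking $B=C_i\cup C_j$ for distinct $i,j\ge1$, we obtain

$$N(T)-N(T-\xi_i-\xi_j)\le2g\mu+R(C_i)+R(C_j).$$

Taking $B=C_i$ and using subadditivity, we obtain

$$N(T)-N(T-\xi_i-\xi_0)\le g\mu+R(C_i)+N(e).$$

Theorem 4.1 with $m=s+1$ now yields, for each $i\ge1$,

$$\frac{\lambda}{s+1}\,N(\xi_i)\le2g\mu+R(C_i)+\frac{R(C)+N(e)}s.$$

Sum this over $1\le i\le t$, and use $t\le s\le\lceil d/g\rceil$. Finally, $\omega$ vanishes on $H$, so Lemma 2.1 gives $N(\sum_{j\in H}a_jx_j)\le N(\xi_1+\dots+\xi_t)\le\sum_{i=1}^tN(\xi_i)$. □

The two lemmas offset each other. A run can miss many features of $C$ only by making as many mistakes, and then one of its steps is proportionally slower.

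**Theorem 4.4** (the guarantee for linear demand). *For all $d\ge1$ and $k\ge2$,*

$$\alpha_k(d)\le4+\frac{5(d+1)}{\nu\lambda},\qquad\alpha_k^{\rm pr}(d)\le4+\frac5{\nu\lambda}\Big(\Big\lceil\frac d{\lfloor k/2\rfloor}\Big\rceil+1\Big).$$

*Proof.* For the $k$-greedy rule, put $g=1$, take $S'$ and $H$ from Lemma 2.4, and let $r=|S'\setminus C|\ge|H|$.

For the pruned rule, put $g=\lfloor k/2\rfloor$ and let $S'$ be the support before pruning. If $S'$ contains all the features, the output is optimal. Otherwise $|S'|\ge d+k$. Put $H=C\setminus S'$, so that $r=|S'\setminus C|\ge|H|+k$. The set $C\setminus H$ extends to a $d$-element subset of $S'$.

In both cases $g\lceil|H|/g\rceil\le r$ and $G(S_{\rm gr})\le G(C\setminus H)$. Using the coefficients $a_j$ on $C\setminus H$, and then (7), we get

$$G(S_{\rm gr})\le N(e)+R(C)+N\Big(\sum_{j\in H}a_jx_j\Big)\le4\,\mathrm{OPT}+N\Big(\sum_{j\in H}a_jx_j\Big).$$

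If $H$ is empty we are done. Otherwise $r\ge1$, and by Lemma 4.2 one of the steps leading to $S'$ has rate $\mu\le N(e)/(\nu r)$. It starts from a support disjoint from $H$, and all blocks of size at most $2g$ are eligible in it. So Lemma 4.3 applies. By $\nu\le\frac12$ and (7), the last factor in its bound is at most

$$\Big(\frac2\nu+1\Big)N(e)+2R(C)\le\frac5\nu\Big(\frac12N(e)+\frac14R(C)\Big)\le\frac5\nu\,\mathrm{OPT}.\qquad\square$$

**Theorem 4.5** (matching lower bounds). *For every $d\ge2$, $\alpha_1(d)=\alpha_1^{\rm pr}(d)=\infty$. For $2\le k\le d/3$,*

$$\alpha_k(d)\ge\frac{d-k}{(k-1)\lambda},\qquad\alpha_k^{\rm pr}(d)\ge\frac25\cdot\frac{d-k}{(k-1)\lambda}.$$

*These bounds hold under every tie-breaking rule, already for empirical distributions with binary features and $\varepsilon=0$.*

*Proof.* Assume $\tau\ge\frac12$, and take the Bernoulli features of Lemma 3.1 with $m=d$. By Lemma 2.1(iii), $G_0(B)=N(K_{d-|B|})$. So Lemma 3.2 applies with

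$$\beta_0=\tau(k-1)p^2,\qquad L=\tau p,\qquad G_0(\emptyset)\ge\tau(d-k)p.$$

For $k=1$ we have $\beta_0=0$. For $k\ge2$, use $1/p\ge(d-k)/\lambda$ and $(d-k)/(d+2k)\ge\frac25$.

It remains to pass to finite samples. For fixed $M$ and $\gamma$, the optimal coefficients and intercept stay in a fixed compact set. Each $G(S)$ is therefore continuous in the Bernoulli parameters. The strict inequalities (6) survive if these parameters are replaced by nearby rationals, with $G_0$ and $\beta$ kept as they were. A product of rational Bernoulli laws is the empirical distribution of a finite sample. □

*Remark* 4.6 (the gain ratio). Take $k=1$, $d=2$ and one decoy in this construction. By (6), the greedy gain $G(\emptyset)-G(S_{\rm gr})$ is less than $\beta+2\kappa$, while the optimal gain exceeds $\tau p-2\kappa$. The infimum of the gain ratio is thus $0$, even with three independent features. This answers the second open question of [1].

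**Theorem 4.7** (the guarantee for arbitrary demand). *Let the features be independent, let $y$ be any integrable random variable, and let $k\ge2$. Every $k$-greedy run satisfies*

$$G(S_{\rm gr})\le\Big(1+\frac{3d^2}{\nu\lambda}\Big)\mathrm{OPT}.$$

*Proof.* Let $\omega^*$ attain $\mathrm{OPT}$. In this proof put

$$C=\operatorname{supp}\omega^*,\qquad e=y-\omega^{*\top}x,\qquad\xi_j=\omega_j^*x_j,\qquad\Gamma(S)=N\Big(\sum_{j\in C\setminus S}\xi_j\Big).$$

Restricting $\omega^*$ to $S$ shows that $G(S)\le\Gamma(S)+\mathrm{OPT}$. Conversely, if $\omega$ is supported on $S$, then $y-\omega^\top x-e$ is $\sum_{j\in C\setminus S}\xi_j$ plus an independent variable. By Lemma 2.1,

$$\Gamma(S)\le N(y-\omega^\top x)+N(-e)\le N(y-\omega^\top x)+\Big(\frac1\nu-1\Big)\mathrm{OPT}.$$

So all values of $G-\Gamma$ lie in one interval of length $\Delta=\mathrm{OPT}/\nu$.

If the free steps select only members of $C$, the run is optimal by Lemma 2.4. Otherwise some free step adds a block $B\not\subseteq C$ to a support $S$. Since $\Gamma(S\cup(B\cap C))=\Gamma(S\cup B)$, inequality (4) shows that its rate is at most $\Delta$. Hence adding any one or two features to $S$ lowers $G$ by at most $2\Delta$, and lowers $\Gamma$ by at most $3\Delta$.

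Let $m=|C\setminus S|\le d$. If $m\le1$, then $\Gamma(S)\le3\Delta$. If $m\ge2$, Theorem 4.1 gives $N(\xi_i)\le3m\Delta/\lambda$ for every $i\in C\setminus S$. By subadditivity and $\lambda<1$, in both cases $\Gamma(S)\le3d^2\Delta/\lambda$. Finally, $G(S_{\rm gr})\le G(S)\le\Gamma(S)+\mathrm{OPT}$. □

**Proposition 4.8** (controls on the independence hypothesis). *Let $D=d+1$ and let the demand be an exact linear function of the features. The loss ratio of the $k$-greedy rule is unbounded in each of the following cases:*

(i) *$\tau=\frac12$, $k\le3$, $d$ is a multiple of $4$, and every $d-1$ of the features are independent;*

(ii) *$\tau$ is arbitrary, $k<d$, and the features may be dependent.*

*Proof.* In each case we verify the hypotheses of Lemma 3.2 with $\beta_0=0$. For the $k$-greedy rule, that lemma adds a single independent decoy.

(i) Let $(x_1,\dots,x_d)$ be uniform on the sign vectors with product $1$. Any $d-1$ coordinates are independent, and $y_0=\sum_jx_j$ is a multiple of $4$.

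For $|B|=3$ put $z=\mathbf 1\{\sum_{j\notin B}x_j>0\}$. As $d-3$ is odd, $z$ is a certificate. It is uncorrelated with each $x_i$, $i\in B$. It equals $1$ when $y_0\ge4$ and $0$ when $y_0\le-4$. Hence

$$G_0(B)\ge\operatorname{Cov}(z,y_0)=\tfrac12\mathbb E|y_0|\ge G_0(\emptyset),$$

and the same follows for smaller $B$ by monotonicity. For any $B$ and any $i\notin B$, the certificate $(1+x_i)/2$ gives $G_0(B)\ge\frac12$.

(ii) Take $n\ge d/(1-\tau)$ equally likely samples, and let $\mathbf 1_l$ be the indicator of sample $l$. Put $x_j=\mathbf 1_j-\mathbf 1_{j+1}$ for $j<d$, and $x_d=\mathbf 1_d$. Then $y_0=\mathbf 1_1$ and $G_0(\emptyset)\le\tau/n$.

Given $i\le d$, let $z$ equal $1$ on samples $1,\dots,i$, equal $1-\tau$ on samples $i+1,\dots,d$, and equal $1-\tau-i\tau/(n-d)$ elsewhere. This is a certificate. It is uncorrelated with every $x_j$, $j\ne i$, and $\operatorname{Cov}(z,y_0)=\tau/n$. So $G_0(B)=\tau/n$ for every proper subset $B$. □

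## 5. OPEN QUESTIONS

(1) *Arbitrary demand.* Is the worst-case ratio in Theorem 4.7 of order $d$? Lemmas 4.2 and 4.3 both use the independence of the noise from the features, so both would need replacing.

(2) *Extreme service levels.* As $\nu\to0$, our bounds on $\alpha_2(d)$ are, up to absolute constants, $d/\nu$ and $d/\nu^2$. The second factor $1/\nu$ enters through Lemma 2.3. Does that lemma hold with an absolute constant?

(3) *The exact factor for each $m$.* For $m\ge6$, the best factor in (1) lies between $\lambda/m$ and $1-(1-\nu)^{1/(m-2)}$, the value attained in Lemma 3.1. Is it the latter?

## 6. VERIFICATION

The proofs have not been machine-checked, and none relies on numerical computation. Beyond elementary probability and convexity, the only imported fact is (3). It follows from $\int_{\mathbb R}(1-\cos tv)\,t^{-2}dt=\pi|v|$ and Tonelli's theorem.
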